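# Minimax estimation of variance components in nonparametric mixed-effects models with dependent predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed-effects machine learning combines a flexible regression function with subject-specific random effects. When predictors are dependent across visits, any part of the regression function that is not learned can imitate a random effect. We determine how accurately the two can be separated. Suppose that $n$ subjects are observed, the regression function has smoothness $s$ in $d$ predictors, and predictors at different visits have maximal correlation at most $\rho$. We obtain the minimax risks for the random-effects covariance and the residual variance, up to constants and uniformly in $\rho\in[0,1]$. For fixed $\rho>0$, both are of order

$$n^{-1/2}+(n^3\log n)^{-s/(2s+d)}.$$

For $s<d/4$, this is polynomially slower than the rate for estimating a variance from independent observations. The exponent persists when the joint predictor density is uniformly within any fixed distance of independence. A multiscale matching estimator attains the rate, whereas the residual covariance on held-out subjects is polynomially suboptimal for every learner. For $s<\min(1,d/4)$, the rate remains attainable when the active predictors are hidden among exponentially many candidates.

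**Keywords:** Cross-fitting, Longitudinal data, Maximal correlation, Minimax rate, Random effects, U-statistics

## 1 Introduction

Repeated measurements on one individual can be similar for two reasons. The individual may have a persistent unobserved trait, or the observed predictors may carry information from one visit to the next. A mixed-effects model assigns the first source to the random effects and the second to the fixed effect $f$. The resulting variance components determine the intraclass correlation and the shrinkage in subject-specific predictions.

Flexible learners make this separation difficult. Olaniran et al. (2026) show that an interpolating learner can drive the estimated random-effect variance to zero, and their method, MEXGB, uses cross-fitted residuals in response. Their Proposition 3 protects the random-effects covariance $\mathbf D$ when the errors $e=f-\hat f$ at different visits are independent. Their Theorem 3 gives consistency, without a rate, when $\hat f$ is consistent. Their simulations draw predictors independently across visits.

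Predictors in longitudinal studies are usually dependent across visits, and their joint law is unknown. The residual covariance at visits $j$ and $k$ then contains the additional term $\operatorname{Cov}\{e(\mathbf x_{ij}),e(\mathbf x_{ik})\}$. We ask how much of this term can be removed by any method. The answer has four parts.

1. The minimax rates for $\mathbf D$ and the residual variance, including the logarithmic factor, for every smoothness, dimension and strength of dependence.
2. An estimator that attains these rates by matching two visits of a subject to two other subjects at complementary resolutions.
3. A construction in which a random intercept cannot be detected, even though the predictors are almost independent.
4. A lower bound for residual-based estimation with an arbitrary learner, and an extension to high-dimensional predictors.

Section 2 places the results in the literature. The model and estimator are in Section 3 and the results are in Section 4. Sections 5 and 6 give a discussion and conclusion. All proofs are in Appendix A.

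## 2 Related work

***Flexible mixed models.*** Trees, forests and boosting are combined with random effects by Sela and Simonoff (2012), Hajjem et al. (2014), Sigrist (2022) and Olaniran et al. (2026). Covariance estimation under varying-coefficient means is studied by Sun et al. (2007) and by Fan and Wu (2008), who use differencing for rough means. Li et al. (2022) give minimax results for variance components under a sparse linear mean.

***Variance estimation with independent observations.*** Covariate matching is used by Müller et al. (2003). Under random design, the benchmark rate is $n^{-1/2}+n^{-4s/(4s+d)}$ (Robins et al. 2008; Shen et al. 2020). Aronow and Lopatto (2026) prove that it is exact for $s\le1$ with a design density bounded above and below. For $1<s<d/4$ and no design smoothness, they identify the exponent $2(s+1)/(d+4)$. Dobriban et al. (2026) also obtain that upper bound. Each unit in these problems has one predictor vector, so no dependence between visits is involved.

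***Techniques.*** Separate samples for the two factors of a residual product are used by Newey and Robins (2018). Hyperbolic truncation of higher-order U-statistics appears in Robins et al. (2008, 2017). Bounded priors with Gaussian moments are used by Wang et al. (2008) and Shen et al. (2020). Aronow and Lopatto (2026) use random design densities, Hermite perturbations, squared partitions of unity and a decomposition into clusters. Our alternating sum over scales is the sparse-grid formula of Smolyak (1963).

***Contribution of this work.*** The nuisance term here is $\mathbb E\{f(\mathbf x_{ij})f(\mathbf x_{ik})\}$, in which both $f$ and the coupling of the visits are unknown. We know of no earlier determination of the resulting minimax rate. The main new device is a prior that couples fine scales of $f$ at one visit with coarse scales at another, with signs that cancel in comparisons of two subjects.

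## 3 Methods

### 3.1 Model specification

We observe $n$ independent and identically distributed subjects at $m\ge2$ visits:

$$y_{ij}=f(\mathbf x_{ij})+\mathbf z_j^\top(\boldsymbol\beta_z+\mathbf b_i)+\varepsilon_{ij},\qquad \mathbf b_i\sim\mathcal N_q(\mathbf 0,\mathbf D),\qquad \varepsilon_{ij}\overset{\rm iid}\sim\mathcal N(0,\sigma^2).\tag{1}$$

Here $\mathbf x_{ij}\in[0,1]^d$, and $(\mathbf x_{ij})_j$, $\mathbf b_i$ and $(\varepsilon_{ij})_j$ are mutually independent. The matrix $\mathbf Z$ with rows $\mathbf z_j^\top$ is fixed and has first column $\mathbf 1$. Write $\mathbf V=\mathbf{ZDZ}^\top+\sigma^2\mathbf I$. We require $\mathbf D\mapsto(\mathbf z_j^\top\mathbf D\mathbf z_k)_{j<k}$ to be injective on symmetric matrices. This holds for a random intercept, and for a random intercept and slope with at least three distinct times.

For $s\ge0$, let $\|g\|_s$ be the smallest $A\ge\sup|g|$ such that, on every axis-parallel subcube of side $h$, some polynomial of degree at most $\lfloor s\rfloor$ is uniformly within $Ah^s$ of $g$. This defines the Hölder class for noninteger $s$ and the Hölder–Zygmund class for positive integer $s$. Fix $s>0$, $L>1$ and $t\in[0,s]$ with $t>s-1$.

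**Assumption 1**

(i) $\|f\|_s\le L$, $\ \mathbf 0\preceq\mathbf D\preceq L\mathbf I$ and $L^{-1}\le\sigma^2\le L$.

(ii) Each $\mathbf x_{ij}$ has a density $p_j\ge L^{-1}$ with $\|p_j\|_t\le L$.

(iii) $|\operatorname{Corr}\{g(\mathbf x_{ij}),g'(\mathbf x_{ik})\}|\le\rho$ for all $j\ne k$ and all $g,g'$ of finite positive variance.

Let $\mathcal P(\rho)$ be the class of such models. The predictor law is unknown, and $\rho=1$ allows arbitrary dependence between visits. For $s<1$ one may take $t=0$, so that no density need be smooth. Unless stated otherwise, constants $c,C$ and those implicit in $\asymp$ depend only on $(s,t,d,m,L,\mathbf Z)$.

### 3.2 The multiscale matching algorithm

For integer $1/h$, divide the cube into cells of side $h$. Let $\Pi_h$ be the orthogonal projection in $L_2([0,1]^d)$ onto piecewise polynomials of degree at most $3\lfloor s\rfloor$. Its kernel $K_h$ is symmetric and satisfies

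$$|K_h|\le C\bar K_h,\qquad \bar K_h(\mathbf x,\mathbf x')=h^{-d}\,\mathbb 1\{\mathbf x,\mathbf x'\text{ share a cell}\}.$$

For $s<1$, $K_h=\bar K_h$. Put $\kappa_n=\rho\,n^{1/2-2s/d}$ and $w_0=1/(8L^2)$. Below, "ave" is the average over ordered tuples of distinct subjects.

> **Algorithm 1** Multiscale matching
>
> **Require:** the data, $s$, $L$ and $\rho$.
>
> a) *Scales.* Set $h_l=2^{-l}/\lceil n^{1/d}\rceil$. Let $J\ge0$ be the smallest integer with $2^{J(2s+d)}\ge\kappa_n^2\log(\mathrm e+\kappa_n)$.
>
> b) *Covariances.* For $j<k$, compute
> $$w_{ii'i''}=\frac1{J+1}\sum_{l=0}^JK_{h_l}(\mathbf x_{ij},\mathbf x_{i'j})K_{h_{J-l}}(\mathbf x_{ik},\mathbf x_{i''k}),$$
> $$\hat V_{jk}=\frac{\operatorname{ave}\,w_{ii'i''}(y_{ij}-y_{i'j})(y_{ik}-y_{i''k})}{\max(\operatorname{ave}\,w_{ii'i''},\,w_0)}.$$
>
> c) *Variances.* With $h=1/\lceil n^{2/(4s+d)}\rceil$, compute
> $$\hat V_{jj}=\frac{\operatorname{ave}\,K_h(\mathbf x_{ij},\mathbf x_{i'j})(y_{ij}-y_{i'j})^2/2}{\max\{\operatorname{ave}\,K_h(\mathbf x_{ij},\mathbf x_{i'j}),\,w_0\}}.$$
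>
> **Ensure:** the symmetric $\widehat{\mathbf D}$ minimising $\sum_{j<k}(\hat V_{jk}-\mathbf z_j^\top\mathbf D\mathbf z_k)^2$, and $\hat\sigma^2=\hat V_{11}-\mathbf z_1^\top\widehat{\mathbf D}\mathbf z_1$.

The bias in step b) is controlled by the product $h_lh_{J-l}$, so a close match at one visit compensates for a loose match at the other. Different values of $l$ use largely different triples. Averaging over them reduces the variance by a factor of order $J+1$.

## 4 Theoretical properties

### 4.1 Minimax rates

Define

$$r_n(\rho)=n^{-1/2}+\rho^{\,d/(2s+d)}\big\{n^3\log(\mathrm e+\kappa_n)\big\}^{-s/(2s+d)}.\tag{2}$$

**Theorem 1** (Minimax risk of the variance components) *For all sufficiently large $n$, uniformly in $\rho\in[0,1]$,*

$$\inf_{\widehat{\mathbf D}}\sup_{\mathcal P(\rho)}\big(\mathbb E\|\widehat{\mathbf D}-\mathbf D\|_F^2\big)^{1/2}\asymp r_n(\rho),$$

$$\inf_{\hat\sigma^2}\sup_{\mathcal P(\rho)}\big\{\mathbb E(\hat\sigma^2-\sigma^2)^2\big\}^{1/2}\asymp r_n(\rho)+n^{-4s/(4s+d)}.$$

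*The infima are over all estimators, and Algorithm 1 attains both rates.*

Thus $\mathbf D$ is estimable at rate $n^{-1/2}$ if and only if $\rho=O(n^{2s/d-1/2})$. For fixed $\rho>0$, this means $s\ge d/4$. Below that threshold the risk is, apart from the logarithm, the cube of the usual error $n^{-s/(2s+d)}$ for estimating $f$.

### 4.2 Undetectable random effects

The lower bound rests on the following result, in which $\mathbf e_1$ is the first coordinate vector.

**Theorem 2** (Indistinguishable mixed models) *Let $s<d/4$. There are positive constants $a_0\le1/(2L)$, $\theta_0\le1$ and $\kappa_0>1$ with the following property. Suppose that $0<a\le a_0$, $0<\theta\le\theta_0$ and $\kappa=a\theta^2n^{1/2-2s/d}\ge\kappa_0$. Then there are two priors on $\mathcal P(2La)$ and a number*

$$\epsilon\ge c\,n^{-1/2}\kappa^{d/(2s+d)}(\log\kappa)^{-s/(2s+d)}$$

*such that:*

*(i) $(\mathbf D,\sigma^2)$ equals $(\mathbf 0,1+\epsilon)$ under one prior and $(2\epsilon\,\mathbf e_1\mathbf e_1^\top,1-\epsilon)$ under the other;*

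*(ii) the two mixture laws of the data have total variation distance at most $1/2$;*

*(iii) under both priors, the joint density of $(\mathbf x_{i1},\dots,\mathbf x_{im})$ lies in $[n^{-Ca},n^{Ca}]$. For integer $s$, the derivatives of $f$ up to order $s$ are bounded by $C\theta\log n$.*

**Corollary 1** (Almost independent predictors) *Let $s<d/4$ and $\delta\in(0,1)$. Restrict $\mathcal P(1)$ to joint predictor densities with values in $[1-\delta,1+\delta]$. For large $n$, the minimax risks of $\mathbf D$ and $\sigma^2$ are still at least*

$$c_\delta\,n^{-3s/(2s+d)}(\log n)^{-(s+d)/(2s+d)}.$$

Under exact independence, the sample covariances of the responses estimate $\mathbf D$ at rate $n^{-1/2}$. Corollary 1 shows that this guarantee fails in every fixed neighbourhood of independence, for MEXGB and for every other method.

*Remark 1* (Integer smoothness) Taking $\theta=c/\log n$ in Theorem 2 shows that the exponent $3s/(2s+d)$ also holds for classical Hölder balls of integer order $s<d/4$, including Lipschitz balls.

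### 4.3 Comparison with competing estimators

**Proposition 1** (Residuals from an arbitrary learner) *Let $\hat f\in L_2$ be any estimator trained on $n$ subjects. Let $\tilde V_{jk}$, $j\ne k$, be the unbiased sample covariance of the residuals $y-\hat f(\mathbf x)$ at visits $j$ and $k$ in an independent sample of subjects. Then*

$$\sup_{\mathcal P(\rho)}\mathbb E|\tilde V_{jk}-V_{jk}|\ge c\,\rho\,n^{-2s/(2s+d)}.$$

*Example 1* Table 1 compares the rates for $\rho=1$ and $s<d/4$. The last column uses six predictors, the number that are active in the simulations of Olaniran et al. (2026).

**Table 1** Error rates, ignoring logarithms.

| Estimator or problem | Rate | $s=1$, $d=6$ |
|---|---|---|
| Held-out residual covariance (lower bound) | $n^{-2s/(2s+d)}$ | $n^{-1/4}$ |
| Matching with $J=0$ (upper bound) | $n^{-2s/d}$ | $n^{-1/3}$ |
| **Algorithm 1 (minimax)** | $n^{-3s/(2s+d)}$ | $n^{-3/8}$ |
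| Variance of independent observations (minimax) | $n^{-4s/(4s+d)}$ | $n^{-2/5}$ |

### 4.4 High-dimensional predictors

**Theorem 3** (Unknown active predictors) *Let $s<\min(1,d/4)$ and $\mathbf x_{ij}\in[0,1]^p$, with arbitrary dependence between visits. Suppose that $f$ depends on an unknown set $S_0$ of $d$ coordinates, and that Assumption 1(i) holds with $f$ viewed as a function of them. Suppose also that, at each visit, every set of $d$ coordinates has a density in $[L^{-1},L]$. There is $\gamma_0>0$ such that, for large $n$ and $\log p\le n^{\gamma_0}$, the minimax risks of $\mathbf D$ and $\sigma^2$ are both of order $(n^3\log n)^{-s/(2s+d)}$.*

## 5 Discussion

***Which designs are hardest.*** Independent predictors permit the rate $n^{-1/2}$ for $\mathbf D$. Predictors that are constant within subjects permit $n^{-1/2}+n^{-4s/(4s+d)}$, because one partner matches all visits and step c) applies to cross-products. For $s<d/4$, unknown intermediate dependence is harder than either extreme.

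***Limitations.*** The visit schedule is fixed and balanced, and Algorithm 1 uses $s$, $L$ and $\rho$. The least favourable joint densities oscillate on fine scales, so a smooth or parametric model for the dependence may permit faster rates. Proposition 1 concerns splitting by subject. The within-subject folds of MEXGB are covered by the minimax lower bounds but not by that proposition. The estimator in Theorem 3 searches over all subsets of size $d$.

***Extensions.*** Adaptation to $(s,\rho)$ remains open, as does the case $s>1$ with no smoothness of the marginal densities.

## 6 Conclusion

Unknown dependence between visits changes the difficulty of estimating variance components. For $s<d/4$, the best possible error is of order $(n^3\log n)^{-s/(2s+d)}$, and formula (2) describes the transition to the parametric rate as the dependence weakens. Multiscale matching attains the optimum throughout.

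## Appendix A Proofs

### A.1 Auxiliary results

**Lemma 1** (Matching bias) *Let $e_{j,h}(\mathbf x)=\int K_h(\mathbf x,\mathbf x')\{f(\mathbf x)-f(\mathbf x')\}p_j(\mathbf x')\,d\mathbf x'$. Then $\int e_{j,h}p_j=0$, $\ |e_{j,h}|\le Ch^s$, and*

$$\Big|\iint K_h(\mathbf x,\mathbf x')\{f(\mathbf x)-f(\mathbf x')\}^2p_j(\mathbf x)p_j(\mathbf x')\Big|\le Ch^{2s}.$$

*Moreover, $\Pi_hp_j\ge1/(2L)$ for small $h$.*

*Proof* The first identity follows from the symmetry of $K_h$. Put $\gamma=s-t\in[0,1)$.

The oscillation of $f$ on a cell $Q$ is $O(h^\gamma)$. This is immediate for $s<1$. For $s\ge1$, take nested cubes of doubling side containing $Q$. Consecutive approximating polynomials differ by $O(r^s)$ on a cube of side $r$, so their gradients differ by $O(r^{s-1})$. Summing gives oscillation $O\{h\log(\mathrm e/h)\}$.

On $Q$, let $g=f-f(\mathbf x_0)$ with $\mathbf x_0\in Q$. There are polynomials $P=O(h^\gamma)$ and $P'=O(1)$ of degree at most $\lfloor s\rfloor$ with $g=P+O(h^s)$ and $p_j=P'+O(h^t)$. Hence $g^rp_j=P^rP'+O(h^{t+r\gamma})$ for $r=0,1,2$. Since $\Pi_h$ fixes $P^rP'$ and is bounded in supremum norm,

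$$R_r:=(I-\Pi_h)(g^rp_j)=O(h^{t+r\gamma}).$$

On $Q$ we have $e_{j,h}=R_1-gR_0=O(h^s)$. The double integral over $Q\times Q$ equals $2\int_Q(R_1^2-R_0R_2)=O(h^{2s+d})$, and there are $h^{-d}$ cells.

Finally, $\Pi_hp_j$ is a cell average if $s<1$. Otherwise $t>0$ and $\Pi_hp_j=p_j+O(h^t)$. □

**Lemma 2** (Variance of multiscale matching) *Let $\bar w$ be $w_{123}$ with $\bar K$ in place of $K$, and let $\boldsymbol\zeta_i=\mathbf{Zb}_i+\boldsymbol\varepsilon_i$. Suppose that the marginal densities are at most $L$, and that a function $F$ of three subjects satisfies $|F|\le C\bar w\prod_{i\le3}(1+\|\boldsymbol\zeta_i\|^2)$. Then*

$$\operatorname{Var}(\operatorname{ave}F)\le\frac{C\,2^{Jd}}{n(J+1)}.$$

*Proof* Hoeffding's variance formula, applied after symmetrising $F$, gives

$$\operatorname{Var}(\operatorname{ave}F)\le C\sum_{\emptyset\ne S\subseteq\{1,2,3\}}n^{-|S|}\,\mathbb E\{\mathbb E(\bar w\mid\mathbf X_S)^2\},$$

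where $\mathbf X_S$ denotes the predictors of the subjects in $S$. Let $W_l$ be the $l$-th product of kernels in $\bar w$.

If $|S|=1$, successive integration gives $\mathbb E(W_l\mid\mathbf X_S)\le L^2$. These terms contribute $C/n$.

If $S=\{1,2\}$ or $\{2,3\}$, then $\mathbb E(W_l\mid\mathbf X_S)$ is at most $Lh_l^{-d}$ and has mean at most $L^2$. Its $L_2$ norm is therefore at most $Ch_l^{-d/2}$. For $S=\{1,3\}$, replace $l$ by $J-l$. Summing the geometric series, these terms contribute $C2^{Jd}/\{n(J+1)^2\}$.

For $l\le l'$, integration over subjects 2 and 3 gives

$$\mathbb E(W_lW_{l'})\le L^2h_l^{-d}h_{J-l'}^{-d}\le Cn^22^{Jd}2^{-(l'-l)d}.$$

Hence $n^{-3}\,\mathbb E\bar w^2\le C2^{Jd}/\{n(J+1)\}$. □

Fix an integer $R\ge\max(2,d/s)$. Let $\nu$ be the Gauss–Hermite law on $R+1$ points, whose moments up to order $2R$ are standard normal. With $\mathrm{He}_r$ the orthonormal Hermite polynomials, define the truncated Mehler kernel

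$$M_a(\xi,\xi')=\sum_{r=0}^Ra^r\,\mathrm{He}_r(\xi)\mathrm{He}_r(\xi').$$

On the support of $\nu\otimes\nu$, $|M_a-1|\le C|a|$ for $|a|\le1$. In particular, $M_a>0$ for small $|a|$.

**Lemma 3** (Bounded labels on a forest) *Give the vertices of a finite forest independent labels with law $\nu$, and give each edge $i$ a sufficiently small parameter $a_i$. The product of the kernels $M_{a_i}$ over the edges is a probability density with respect to this product law. Under it, the labels have the same joint moments up to order $R$ as a centred Gaussian vector with unit variances. The covariance of two labels is the product of the $a_i$ along the path joining them, or zero if there is no path.*

*Proof* For $r\le R$, orthonormality gives $\int\mathrm{He}_r(\xi')M_a(\xi,\xi')\,\nu(d\xi')=a^r\mathrm{He}_r(\xi)$. The Gaussian transition $\xi'\mid\xi\sim\mathcal N(a\xi,1-a^2)$ satisfies the same identity.

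Root each tree and integrate out its leaves successively. Both transitions act identically on polynomials of total degree at most $R$, and neither increases the degree. At the roots, $\nu$ and $\mathcal N(0,1)$ agree on such polynomials. The Gaussian Markov forest has the stated covariances. □

**Lemma 4** (Gaussian comparisons) *Let $\boldsymbol\Omega,\boldsymbol\Omega'\succeq\mathbf I/2$, in any dimension.*

*(i) If $\boldsymbol\mu$ and $\boldsymbol\mu'$ have equal joint moments up to order $R$, their convolutions with $\mathcal N(\mathbf 0,\boldsymbol\Omega)$ have total variation distance at most $C(\mathbb E\|\boldsymbol\mu\|^{R+1}+\mathbb E\|\boldsymbol\mu'\|^{R+1})$.*

*(ii) $\operatorname{TV}\{\mathcal N(\mathbf 0,\boldsymbol\Omega),\mathcal N(\mathbf 0,\boldsymbol\Omega')\}\le\|\boldsymbol\Omega-\boldsymbol\Omega'\|_F$.*

*Proof* For (i), expand the shifted Gaussian density to order $R$. The Taylor polynomials have equal expectations. The derivative of order $R+1$ in direction $\boldsymbol\mu$ has $L_1$ norm $C\|\boldsymbol\Omega^{-1/2}\boldsymbol\mu\|^{R+1}$, which bounds the remainder.

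For (ii), put $\boldsymbol\Delta=\boldsymbol\Omega-\boldsymbol\Omega'$. The two Kullback–Leibler divergences sum to $\frac12\operatorname{tr}(\boldsymbol\Omega^{-1}\boldsymbol\Delta\boldsymbol\Omega'^{-1}\boldsymbol\Delta)\le2\|\boldsymbol\Delta\|_F^2$. Apply Pinsker's inequality. □

Given $H>0$, a *link* is an unordered pair of distinct measurements $u=(i,j)$ and $v=(i',j')$ whose *length* $\|\mathbf x_u-\mathbf x_v\|_\infty$ is at most $H$. Links induce a graph on the subjects. Its connected components $\mathcal C$ are called *clusters*.

**Lemma 5** (Clusters) *Let $n\to\infty$ and $nH^d\to0$.*

*(i) If the subjects are independent with marginal densities at most $L$, then with probability tending to one every cluster has at most $\log n$ subjects.*

*(ii) If all $nm$ predictor vectors are independent and uniform, then for $r\in\{1,2\}$ and $\delta_1,\dots,\delta_r\le H$,*

$$\mathbb E\sum_{\mathcal C}|\mathcal C|^2\,\mathbb 1\{\mathcal C\text{ has }r\text{ distinct links of lengths at most }\delta_1,\dots,\delta_r\}\le Cn^{r+1}(\delta_1\cdots\delta_r)^d.$$

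*Proof* (i) By Cayley's formula and integration over leaves, the expected number of trees on $N$ subjects is at most $\binom nNN^{N-2}(CH^d)^{N-1}\le Cn(CnH^d)^{N-1}$. Take $N=\lceil\log n\rceil$.

(ii) In a cluster of size $N$, start with the $r$ marked links. Add links that merge components of the subject graph until it is connected. At least $(N-1-r)_+$ links are added.

The marked and added links form a forest on the measurements. They are therefore all present with probability at most $C(\delta_1\cdots\delta_r)^d(2H)^{d(N-1-r)_+}$. The subjects and links can be chosen in at most $\binom nN(Nm)^{2r}N^{N-2}(2m^2)^{N-1}\le(Cn)^N$ ways. Multiply by $N^2$ and sum over $N$. □

### A.2 Proof of the upper bounds in Theorem 1

If $\mathbb EW\ge w_0$ and $|V|\le C$, then

$$\Big|\frac U{\max(W,w_0)}-V\Big|\le C\big(|U-VW|+|W-\mathbb EW|\big).\tag{A1}$$

Let $U$ and $W$ be the two averages in step b). Lemma 1 gives $\mathbb EW\ge1/(4L^2)$. Since the three subjects are distinct,

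$$\mathbb E(U-V_{jk}W)=\frac1{J+1}\sum_{l=0}^J\mathbb E\{e_{j,h_l}(\mathbf x_{1j})\,e_{k,h_{J-l}}(\mathbf x_{1k})\}.\tag{A2}$$

Both factors are centred. By Lemma 1 and Assumption 1(iii), each term has absolute value at most $C\rho(h_lh_{J-l})^s\le Cn^{-1/2}\kappa_n2^{-Js}$.

The term $\mathbf z_j^\top\boldsymbol\beta_z$ cancels from all differences, so Lemma 2 applies to $U-V_{jk}W$ and to $W$. Hence

$$\{\mathbb E(\hat V_{jk}-V_{jk})^2\}^{1/2}\le Cn^{-1/2}\Big\{\kappa_n2^{-Js}+\frac{2^{Jd/2}}{\sqrt{J+1}}\Big\}.$$

If $\kappa_n\le2$, the expression in braces is bounded. Otherwise $J\asymp\log(\mathrm e+\kappa_n)$, and both of its terms are of order $\kappa_n^{d/(2s+d)}\{\log(\mathrm e+\kappa_n)\}^{-s/(2s+d)}$. The risk is thus at most $Cr_n(\rho)$. The injectivity condition on $\mathbf Z$ transfers this bound to $\widehat{\mathbf D}$.

Now let $U$ and $W$ be the averages in step c). Then $\mathbb EW=\int(\Pi_hp_j)^2\ge1$, and Lemma 1 gives $|\mathbb E(U-V_{jj}W)|\le Ch^{2s}$. Both averages have variance at most $C(n^{-1}+n^{-2}h^{-d})$. By (A1), $\hat V_{jj}$ has risk at most $C(n^{-1/2}+n^{-4s/(4s+d)})$. The bound for $\hat\sigma^2$ follows. □

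### A.3 Proof of Theorem 2

Write $\alpha=s/d$. All limits are taken as $\kappa\to\infty$, uniformly in $(n,a,\theta)$. Since $\kappa\le\sqrt n$, this forces $n\to\infty$.

*Step 1: Scales.* Let $c_0$ be a small constant, fixed at the end. Let $J\ge1$ be the smallest integer such that

$$\kappa^2J\tau^{2\alpha+1}\le c_0,\qquad\text{where }\tau=J^{-2}2^{-Jd}.\tag{A3}$$

Put

$$H=(nJ)^{-1/d},\qquad H_l=2^{-l}H,\qquad\epsilon=a\theta^2(HH_J)^s=n^{-1/2}\kappa\tau^\alpha.$$

Then $\tau=n^2(HH_J)^d$. By minimality, $J\asymp\log\kappa$ and $\kappa^2J\tau^{2\alpha+1}\asymp c_0$. This gives the stated lower bound on $\epsilon$. Also $\epsilon\to0$ and eventually $\epsilon\ge n^{-1/2}$, so

$$2^{Js}\le H_J^{-s}\le n^{1/2-\alpha},\qquad J\le C\log n.\tag{A4}$$

*Step 2: The priors.* Choose a smooth $\mathbb Z^d$-periodic function $\phi\ge0$ that vanishes near the boundaries of the unit cells and satisfies

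$$\sum_{\omega\in\{0,1/2\}^d}\phi(\mathbf x+\omega)^2=1.$$

Such a function is obtained by normalising a periodic bump that is positive on $[1/4,3/4]^d$. The cells of the *grid* $(l,\omega)$ are the level sets of $\lfloor\mathbf x/H_l+\omega\rfloor$, and its weight is $\phi_{l,\omega}(\mathbf x)=\phi(\mathbf x/H_l+\omega)$. Define

$$c_l(\mathbf x,\mathbf x')=\sum_\omega\phi_{l,\omega}(\mathbf x)\phi_{l,\omega}(\mathbf x')\,\mathbb 1\{\mathbf x,\mathbf x'\text{ share a cell of }(l,\omega)\}.$$

Then $c_l(\mathbf x,\mathbf x)=1$ and $0\le c_l(\mathbf x,\mathbf x')\le\mathbb 1\{\|\mathbf x-\mathbf x'\|_\infty\le H_l\}$.

A *component* is a tuple $e=(j,k,l,l',\omega,\omega')$ with visits $j<k$, levels $l,l'\ge0$ and $l+l'\in\{J-1,J\}$. There are at most $CJ$ components. Set $\varsigma_e=1$ if $l+l'=J$ and $\varsigma_e=-1$ otherwise, and let

$$a_e=\frac{\varsigma_e\,\epsilon}{\theta^2(H_lH_{l'})^s},\qquad\text{so that }|a_e|\le a.$$

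Each component has its own *left* copy of the grid $(l,\omega)$ and *right* copy of the grid $(l',\omega')$, with weights $\phi_e$ and $\phi'_e$. Give every cell of every copy an independent label with law $\nu$. Write $\xi_e(\mathbf x)$ and $\xi'_e(\mathbf x)$ for the left and right labels at $\mathbf x$. Define

$$f(\mathbf x)=\theta\sum_e\big\{H_l^s\phi_e(\mathbf x)\xi_e(\mathbf x)+H_{l'}^s\phi'_e(\mathbf x)\xi'_e(\mathbf x)\big\},\tag{A5}$$

$$\Phi_\pm(\mathbf x_1,\dots,\mathbf x_m)=\prod_eM_{\pm a_e\phi_e(\mathbf x_j)\phi'_e(\mathbf x_k)}\big(\xi_e(\mathbf x_j),\xi'_e(\mathbf x_k)\big).\tag{A6}$$

Under sign $\pm$, the predictor density is $\Phi_\pm/\Lambda_\pm$, where $\Lambda_\pm=\int\Phi_\pm$. Take $\boldsymbol\beta_z=\mathbf 0$. Take $(\mathbf D,\sigma^2)=(\mathbf 0,1+\epsilon)$ under $+$ and $(2\epsilon\mathbf e_1\mathbf e_1^\top,1-\epsilon)$ under $-$. Thus

$$\mathbf V_+-\mathbf V_-=-2\epsilon(\mathbf{11}^\top-\mathbf I).\tag{A7}$$

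We omit the sign when an argument applies to both. Let $B=\exp(C_1aJ)$, with $C_1$ a sufficiently large constant. Then $B^{-1}\le\Phi\le B$, which gives the density bound in (iii). By (A4), we can choose $a_0$ so small that

$$B\le\min(2^{J/4},n^{\alpha/2}).$$

*Step 3: Membership of the model class.*

(a) *Smoothness of $f$.* Each level occurs in boundedly many terms of (A5). A term at level $l$ is smooth, with derivatives of order $r$ bounded by $C\theta H_l^{s-r}$. On a cube of side $h$, approximate it by its Taylor polynomial if $H_l\ge h$ and by zero otherwise. The total error is at most

$$C\theta\sum_lH_l^s\min\{1,(h/H_l)^{\lfloor s\rfloor+1}\}\le C\theta h^s.$$

Also $|f|\le C\theta H^s$. Hence $\|f\|_s\le L$ for small $\theta_0$. Summing the derivative bounds over the levels proves the rest of (iii).

(b) *Normalisation.* We have $\mathbb E\Phi=1$ pointwise. In $\mathbb E\{\Phi(\mathbf X)\Phi(\mathbf X')\}$, the factor for $e$ equals one unless the two left cells coincide and the two right cells coincide. Therefore

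$$n^2\operatorname{Var}\Lambda\le n^2B^2\sum_e(H_lH_{l'})^d\le CB^2J\tau\to0.$$

Thus $\Lambda^n\to1$ in probability.

(c) *Marginal densities.* Expand (A6) over multi-indices $\mathbf r=(r_e)$ with $0\le r_e\le R$:

$$\Phi=\sum_{\mathbf r}a_{\mathbf r}\prod_{j=1}^m\psi_{\mathbf r,j}(\mathbf x_j),\qquad a_{\mathbf r}=\prod_e(\pm a_e)^{r_e}.$$

Here $\psi_{\mathbf r,j}$ is the product of the factors $\phi_e^{r_e}\mathrm{He}_{r_e}(\xi_e)$ and $(\phi'_e)^{r_e}\mathrm{He}_{r_e}(\xi'_e)$ that are evaluated at visit $j$. With $|\mathbf r|=\sum_er_e$, the product rule and Taylor's theorem give

$$|\psi_{\mathbf r,j}|\le C^{|\mathbf r|},\qquad\|\psi_{\mathbf r,j}\|_t\le C^{|\mathbf r|}H_J^{-s}.$$

By the choice of $C_1$ and $a_0$, each sum of the form $\sum_{\mathbf r\ne\mathbf 0}(Ca)^{|\mathbf r|}$ below is at most $CaJB$.

If $F(\mathbf x)$ depends only on $\mathbf x$ and the labels at $\mathbf x$, its values at points more than $H$ apart are independent. Hence

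$$\operatorname{Var}\int F\le(2H)^d\sup|F|^2.\tag{A8}$$

Say that $\mathbf r$ *touches* a visit if some component with $r_e>0$ involves it. If $\mathbf r$ touches $k$, then $\mathbb E\psi_{\mathbf r,k}=0$, so $\mathbb E|\int\psi_{\mathbf r,k}|\le C^{|\mathbf r|}H^{d/2}$. Every nonzero $\mathbf r$ touches at least two visits. Integrating out all visits except $j$ and using (A4) gives

$$\mathbb E\|\Lambda p_j-1\|_t\le CaJB\,H^{d/2}H_J^{-s}\le CaJBn^{-\alpha}=o(a).\tag{A9}$$

Since $L>1$, Assumption 1(ii) holds with probability tending to one.

(d) *Maximal correlation.* Let $p_{jk}$ be the joint density at visits $j<k$. Let $\mathcal R$ be the set of nonzero $\mathbf r$ that touch only these visits. As in (c),

$$\Lambda p_{jk}-1=\sum_{\mathbf r\in\mathcal R}a_{\mathbf r}\,\psi_{\mathbf r,j}\otimes\psi_{\mathbf r,k}+o_p(a)$$

in supremum norm. As an operator on $L_2([0,1]^d)$, the sum has norm at most $(\|\mathbf G_j\|_{\rm op}\|\mathbf G_k\|_{\rm op})^{1/2}$, where

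$$(\mathbf G_j)_{\mathbf r\mathbf r'}=|a_{\mathbf r}a_{\mathbf r'}|^{1/2}\int\psi_{\mathbf r,j}\psi_{\mathbf r',j},\qquad\mathbf r,\mathbf r'\in\mathcal R.$$

By orthonormality, $\mathbb E\mathbf G_j$ is diagonal with entries at most $a$. By (A8),

$$\mathbb E\|\mathbf G_j-\mathbb E\mathbf G_j\|_F^2\le CH^d(aJB)^2=o(a^2).$$

Hence $\|\Lambda p_{jk}-1\|_{\rm op}\le a+o_p(a)$.

Let $g,g'$ have mean zero and variance one under $p_j,p_k$. When Assumption 1(ii) holds, their squared Lebesgue $L_2$ norms are at most $L$. Also $\int g=\int g(1-\Lambda p_j)$, and similarly for $g'$. By (A9), uniformly over such functions,

$$\Lambda\Big|\iint gg'p_{jk}\Big|\le L\|\Lambda p_{jk}-1\|_{\rm op}+\Big|\int g\int g'\Big|\le La+o_p(a).$$

Combining (a)–(d), for each sign there is a label event $\mathcal G$ with $\mathbb P(\mathcal G)\to1$ on which the model belongs to $\mathcal P(2La)$ and $\Lambda^n=1+o(1)$ uniformly. The prior is the label law conditioned on $\mathcal G$.

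*Step 4: Reduction to forests.* For each component $e$, form a bipartite multigraph $\Gamma_e$ on its left and right cells. Subject $i$ contributes an edge from the left cell of $\mathbf x_{ij}$ to the right cell of $\mathbf x_{ik}$. Let $\mathcal F$ be the event that every $\Gamma_e$ is a forest, with no parallel edges, and every cluster has at most $\log n$ subjects. It depends only on the full predictor array $\mathbf X$.

Fix labels in $\mathcal G$, and let $\boldsymbol\pi$ be the matrix of edge probabilities for one subject in $\Gamma_e$. Its entries sum to one and are at most $CB\tau/n^2$, so $\|\boldsymbol\pi\|_F^2\le CB\tau/n^2$. Its row and column sums are at most $LH_l^d$ and $LH_{l'}^d$, so $\|\boldsymbol\pi\|_{\rm op}^2\le C\tau/n^2$. The expected number of cycles with $2r\ge2$ edges is therefore at most

$$n^{2r}\operatorname{tr}\{(\boldsymbol\pi\boldsymbol\pi^\top)^r\}\le B(C\tau)^r.$$

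The sum over $r$ and $e$ is $O(JB\tau)=o(1)$. With Lemma 5(i), this shows that $\mathbb P(\mathcal F\mid\text{labels})\to1$ uniformly on $\mathcal G$.

Let $P$ be the mixture density of the data, and let $\varphi$ be the conditional density of the responses given the predictors and labels. With expectation over the unconditioned labels, put

$$\tilde P=\mathbb 1_{\mathcal F}\,\mathbb E\Big\{\varphi\prod_i\Phi(\mathbf x_{i1},\dots,\mathbf x_{im})\Big\}.$$

Let $P^\circ$ be the same expression with $\mathbb 1_{\mathcal G}$ inside the expectation. Then $P^\circ\le\tilde P$ and $P^\circ\le\{1+o(1)\}P$, while

$$\int P^\circ=\mathbb E\{\mathbb 1_{\mathcal G}\Lambda^n\,\mathbb P(\mathcal F\mid\text{labels})\}\to1.$$

By Lemma 3, $\prod_i\Phi$ is a probability density for the labels whenever $\mathbf X\in\mathcal F$. Hence $\int\tilde P\le1$, and it follows that $\int|P-\tilde P|\to0$.

Let $Q_\pm^{\mathbf X}$ be the response law when the labels have density $\prod_i\Phi_\pm$. Writing $\mathbb E_0$ for expectation under independent uniform predictors, we have shown that

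$$\operatorname{TV}(P_+,P_-)\le\mathbb E_0\{\mathbb 1_{\mathcal F}\operatorname{TV}(Q_+^{\mathbf X},Q_-^{\mathbf X})\}+o(1).\tag{A10}$$

The uniform probability of a link within some subject is $O(nH^d)=o(1)$. We may therefore replace $\mathcal F$ in (A10) by its subset $\mathcal F'$ on which there is no such link.

*Step 5: Gaussian approximation.* Fix $\mathbf X\in\mathcal F'$. Different clusters use disjoint labels and are independent under $Q_\pm^{\mathbf X}$. Different components are also independent. Apply Lemma 3 to each $\Gamma_e$, with edge parameters $\pm a_e\phi_e(\mathbf x_{ij})\phi'_e(\mathbf x_{ik})$. It shows that $\boldsymbol\mu=(f(\mathbf x_u))_u$ has the moments of a centred Gaussian vector up to order $R$.

The coordinates of $\boldsymbol\mu$ are bounded by $CH^s$, as are the standard deviations of its Gaussian counterpart. Applying Lemma 4(i) in each cluster gives

$$\operatorname{TV}\{Q_\pm^{\mathbf X},\mathcal N(\mathbf 0,\boldsymbol\Omega_\pm)\}\le Cn(H^{2s}\log n)^{(R+1)/2}=o(1),\tag{A11}$$

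where $\boldsymbol\Omega_\pm=\operatorname{Cov}_\pm(\boldsymbol\mu)+\mathbf I_n\otimes\mathbf V_\pm$. The last equality uses $R\alpha\ge1$.

*Step 6: Cancellation across scales.* Let $T_e(u,v)$ be the covariance, under sign $+$, between the left term of component $e$ in (A5) at $\mathbf x_u$ and its right term at $\mathbf x_v$. A path between the corresponding cells has at least one edge, so $|T_e(u,v)|\le\epsilon$.

Paths between cells on the same side have even length, and their contributions do not depend on the sign. Paths between opposite sides have odd length. With $\mathbf T=\sum_eT_e$, equation (A7) gives

$$\boldsymbol\Delta:=\boldsymbol\Omega_+-\boldsymbol\Omega_-=2\{\mathbf T+\mathbf T^\top-\epsilon\,\mathbf I_n\otimes(\mathbf{11}^\top-\mathbf I)\}.\tag{A12}$$

This matrix is block diagonal over clusters. Call the path for $T_e(u,v)$ *direct* if it is a single edge $i$ with $u=(i,j)$ or $v=(i,k)$.

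Fix $i$ and $j<k$. The paths consisting of the single edge $i$, summed over all components with these visits, contribute exactly

$$\epsilon\Big(\sum_{l+l'=J}-\sum_{l+l'=J-1}\Big)c_l(\mathbf x_u,\mathbf x_{ij})\,c_{l'}(\mathbf x_{ik},\mathbf x_v)$$

to $\mathbf T(u,v)$. If $u=(i,j)$, every first factor equals one, and the sum telescopes to $\epsilon\,c_J(\mathbf x_{ik},\mathbf x_v)$. If $v=(i,k)$, it telescopes to $\epsilon\,c_J(\mathbf x_u,\mathbf x_{ij})$. If both hold, it equals $\epsilon$, and these contributions cancel the last term of (A12). The remaining direct contributions to an entry total $O(\epsilon)$. They vanish unless the cluster has a link of length at most $H_J$.

A path for $e$ that is not direct forces two distinct links in the cluster, of lengths at most $H_l$ and $H_{l'}$:

- If the path is a single edge $i$, the links are $\{u,(i,j)\}$ and $\{(i,k),v\}$. They are distinct because no link lies within a subject.
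- If the path starts with edges $i_1,i_2,i_3$, the links are $\{(i_2,j),(i_3,j)\}$ and $\{(i_1,k),(i_2,k)\}$.

Let $I_{\mathcal C}(l,l')$ indicate that $\mathcal C$ has two such links. Let $N_{\mathcal C}$ be the sum of $I_{\mathcal C}(l,l')$ over $l+l'\in\{J-1,J\}$. We have shown that

$$\|\boldsymbol\Delta\|_F^2\le C\epsilon^2\sum_{\mathcal C}|\mathcal C|^2\big[\mathbb 1\{\mathcal C\text{ has a link of length}\le H_J\}+N_{\mathcal C}^2\big].$$

*Step 7: Counting.* Define the depth of a link as the largest $l\ge0$ for which its length is at most $H_l$. If $N_{\mathcal C}>0$, let $l_1\ge l_2$ be the depths of the two shortest links in $\mathcal C$. Every pair counted by $N_{\mathcal C}$ satisfies $J-1-l_1\le\min(l,l')\le l_2$. Hence $N_{\mathcal C}\le4(l_1+l_2-J+2)$. Since $I_{\mathcal C}(l_1,l_2)=1$,

$$N_{\mathcal C}^2\le16\sum_{l+l'\ge J-1}(l+l'-J+2)^2I_{\mathcal C}(l,l').$$

Lemma 5(ii) now yields

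$$\mathbb E_0\big(\mathbb 1_{\mathcal F'}\|\boldsymbol\Delta\|_F^2\big)\le C\epsilon^2\Big\{n^2H_J^d+n^3H^{2d}\sum_{r\ge J-1}(r+1)(r-J+2)^22^{-rd}\Big\}.$$

Because $nH^d=1/J$, both terms in braces are $O(nJ\tau)$. By (A3), the right-hand side is at most $C\kappa^2J\tau^{2\alpha+1}\le Cc_0$, where $C$ does not depend on $c_0$.

Equations (A10) and (A11), with Lemma 4(ii), give $\operatorname{TV}(P_+,P_-)\le C\sqrt{c_0}+o(1)$. Choosing $c_0$ small and then $\kappa_0$ large proves (ii). □

### A.4 Proofs of the lower bounds

We use Le Cam's inequality in the following form. If a parameter takes two values a distance $\delta$ apart under two priors whose mixture laws have total variation distance at most $1/2$, every estimator has worst-case root-mean-square error at least $\delta/4$.

*Proof of the lower bounds in Theorem 1* First take $f=0$, independent uniform predictors, and the two pairs $(\mathbf D,\sigma^2)$ in Theorem 2(i) with $\epsilon=cn^{-1/2}$. Lemma 4(ii) gives the lower bound $cn^{-1/2}$ for both parameters. This is of order $r_n(\rho)$ if $a_0\theta_0^2\kappa_n<\kappa_0$.

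Otherwise $\kappa_n>1$, so $s<d/4$. Theorem 2 with $a=a_0\rho$ and $\theta=\theta_0$ then gives the lower bound $cr_n(\rho)$ for both parameters.

It remains to obtain $n^{-4s/(4s+d)}$ for $\sigma^2$ when $s<d/4$. We follow the moment-matching approach of Shen et al. (2020). Take independent uniform predictors, $\mathbf D=\mathbf 0$ and $H=c_1n^{-2/(4s+d)}$, so that $nH^d\to0$. Compare $f=0$ and $\sigma^2=1+\theta_0^2H^{2s}$ with

$$f(\mathbf x)=\theta_0H^s\sum_\omega\phi(\mathbf x/H+\omega)\,\xi_\omega(\mathbf x),\qquad\sigma^2=1,$$

where the cell labels are independent with law $\nu$. Lemmas 4(i) and 5(i) give the Gaussian approximation (A11). The two covariance matrices have equal diagonals. They differ only on links, and there by at most $H^{2s}$. Their expected squared Frobenius distance is at most $Cn^2H^{4s+d}=Cc_1^{4s+d}$. For small $c_1$, Lemma 4(ii) gives the lower bound $cH^{2s}$. □

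*Proof of Corollary 1* Apply Theorem 2 with $\theta=\theta_0$ and $a=c_\delta/\log n$. For small $c_\delta$, part (iii) places the joint density in $[1-\delta,1+\delta]$. Since $\log\kappa\asymp\log n$, the separation $\epsilon$ has at least the stated order. □

*Proof of Proposition 1* With probability $\rho$, let all visits of a subject share one uniform predictor vector. Otherwise let their predictors be independent and uniform. This design satisfies Assumption 1. Take $\mathbf D=\mathbf 0$, $\boldsymbol\beta_z=\mathbf 0$, $\sigma^2=1$ and $\int f=0$. With $\bar f=\hat f-\int\hat f$,

$$\mathbb E(\tilde V_{jk}\mid\hat f)-V_{jk}=\rho\int(f-\bar f)^2.$$

Let $f$ range over all signed sums of disjoint, smooth, mean-zero bumps of height $ch^s$, one in each cell of side $h\asymp n^{-1/(2s+d)}$. Changing one sign gives a Kullback–Leibler divergence of $\frac12nm\int(f-f')^2\le1/2$ for small $c$. Assouad's lemma (Tsybakov 2009, Chapter 2) implies that every estimator misclassifies a fixed proportion of the signs on average. Hence $\sup_f\mathbb E\int(f-\bar f)^2\ge ch^{2s}$, and Jensen's inequality completes the proof. □

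### A.5 Proof of Theorem 3

The lower bound follows from Theorem 1 by appending independent uniform coordinates. For the upper bound, use half of the subjects to select coordinates and the other half to estimate the covariances.

*Scales.* Take $J$ and $h_l$ from Algorithm 1 with $\rho=1$. Then $J\asymp\log n$ and $h_lh_{J-l}\asymp(n^3\log n)^{-1/(2s+d)}$. Since $s<d/4$, we have $3/(4s+2d)<2/(4s+d)$. There is therefore $\delta>0$ such that, for large $n$,

$$h_l\ge h_*:=1/\lceil n^{2/(4s+d)-\delta}\rceil\qquad\text{for all }l\in\mathcal L:=\{l:|l-J/2|\le\delta J\}.$$

In particular, $h_*^{2s}\le Cr_n(1)$. Set $\gamma_0=s\delta$.

*Selection.* For a set $S$ of $d$ coordinates and independent copies $\mathbf x,\mathbf x'$ of $\mathbf x_{1j}$, define

$$\eta_{S,j}(h)=\frac{\mathbb E\,K_h(\mathbf x_S,\mathbf x'_S)\{f(\mathbf x)-f(\mathbf x')\}^2}{2\,\mathbb EK_h(\mathbf x_S,\mathbf x'_S)}\ge0.$$

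Then $\eta_{S_0,j}(h)\le Ch^{2s}$. Divide the first half of the sample into $N=\lceil C\log(p^dn)\rceil\le C'n^{s\delta}$ groups of equal size, discarding any remainder. In each group, compute the statistic of step c) using coordinates $S$ and side $h\ge h_*$. By (A1), its root-mean-square error for $V_{jj}+\eta_{S,j}(h)$ is at most

$$CN(n^{-1/2}+n^{-1}h_*^{-d/2})\le CNn^{-4s/(4s+d)}=o(h_*^{2s}).$$

Let $A_{S,j}(h)$ be the median over the groups. Chebyshev's and Hoeffding's inequalities and a union bound show that, with probability at least $1-1/n$,

$$|A_{S,j}(h)-V_{jj}-\eta_{S,j}(h)|\le h_*^{2s}$$

for all $S$, all $j$ and all $h\in\{h_*\}\cup\{h_l:l\in\mathcal L\}$. On this event, $\hat V_{jj}=\min_SA_{S,j}(h_*)$ is within $Ch_*^{2s}$ of $V_{jj}$. Choose $\hat S$ to minimise

$$\max_{j,\ l\in\mathcal L}\ h_l^{-2s}\{A_{S,j}(h_l)-\hat V_{jj}\}.$$

The criterion is at most $C$ at $S_0$. Hence $\eta_{\hat S,j}(h_l)\le Ch_l^{2s}$ for all $j$ and all $l\in\mathcal L$.

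*Estimation.* Apply step b) to the second half, using coordinates $\hat S$ and averaging over $l\in\mathcal L$ only. Condition on the first half. The average weight has mean at least $L^{-2}$. Identity (A2) holds with the average over $\mathcal L$ and with

$$e_{j,h}(\mathbf x)=\mathbb E\big[K_h(\mathbf x_{\hat S},\mathbf x'_{\hat S})\{f(\mathbf x)-f(\mathbf x')\}\mid\mathbf x\big].$$

Since $K_h\ge0$, the Cauchy–Schwarz inequality gives $\mathbb Ee_{j,h}^2\le C\eta_{\hat S,j}(h)$. The set $\mathcal L$ is invariant under $l\mapsto J-l$, so every term of (A2) has absolute value at most $C(h_lh_{J-l})^s\le Cr_n(1)$.

Because $|\mathcal L|\ge c(J+1)$, Lemma 2 gives the same variance bound as in Section A.2. Form $\widehat{\mathbf D}$ and $\hat\sigma^2$ as in Algorithm 1 and project them onto the bounded convex sets in Assumption 1(i). The exceptional event then adds at most $C/n$ to the mean squared error. □
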